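# The Limits of Hessian Criteria for Parameter Identifiability at Nonzero Residual

Claude

*Autonomous unpublished manuscript*

**Abstract.** A least-squares fit is Lipschitz identifiable if small perturbations of the data move every estimate by at most a proportional amount. Wang and Hao proved that a positive definite loss Hessian $K$ is sufficient and that $\ker K\subseteq\ker J$ is necessary, where $J$ is the model Jacobian. We determine how far this gap can be closed. For $C^3$ models with at least two outputs, we sort all second-order data into three explicit cases: every model with those data is Lipschitz identifiable, none is, or both kinds occur. For models of degree at most two, $K\succ0$ is necessary and sufficient at every residual. For cubic models, deciding Lipschitz identifiability is complete for the second level $\forall\exists\mathbb R$ of the theory of the reals. It remains $\Pi_2^p$-hard when $K$ has exactly one zero eigenvalue. The same lower bounds hold for a single coordinate with positive profiled curvature, and for injective models defined by quadratic differential equations. Thus no criterion with efficiently checkable certificates closes the gap, unless the polynomial hierarchy collapses.

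## 1. Introduction

Mechanistic models of signaling, infection and disease progression are commonly calibrated by least squares. A fitted parameter can be interpreted only if the data constrain it. Profile likelihood [3] examines this by repeated optimization. Wang and Hao [2] treat it as a stability property of the map from data to estimates, which suggests testing it with derivatives at the fit.

Fits to measured data leave a residual, and the loss Hessian $K$ then differs from the Fisher matrix $F=J^\top J$. In [1], Wang and Hao prove that $K\succ0$ implies Lipschitz stability and that Lipschitz stability implies $\ker K\subseteq\ker J$. These conditions coincide when $J$ has full column rank. For the quadratic approximation of the loss, they obtain exact criteria for the full vector and for each coordinate. For the true loss, a singular $K$ with $\ker K\subseteq\ker J$ is left undecided.

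Standard perturbation theory does not settle this case. The usual sufficient conditions rest on second-order growth [4, 5], and the condition numbers of [7] concern smooth model manifolds. For linear perturbations of a semialgebraic function, stability of critical points near a local minimizer is equivalent to quadratic growth [6]. Data perturbations act only through the model outputs, so a flat direction of the loss need not respond to them.

Several related questions are known to be hard. Testing local minimality is coNP-hard [8]. Numerical identifiability of linear structural causal models is $\forall\mathbb R$-hard [9], and local identifiability of hidden Markov models lies in $\forall\mathbb R$ [10]. These identifiability results concern uniqueness for exact data. Second-level hardness is known for polynomial bilevel programs [11] and for properties of semialgebraic sets [12, 13], where both quantifier blocks can be specified freely. In least squares, the only varying input is an additive perturbation of the data.

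Here we find the strongest conclusion that the Jacobian, the Hessian tensor and the residual can support, and we locate the degree at which they stop being enough. The Hessian test is exact for quadratic models. For cubic models, the undecided case is as hard as deciding an arbitrary $\forall\exists$ sentence over the reals. A single flat direction already gives $\Pi_2^p$-hardness.

## 2. Methods

### 2.1. Overview of the identifiability criteria

| Setting | Lipschitz identifiability | Statement |
|---|---|---|
| Zero residual, or degree at most two | Equivalent to $K\succ0$ | Theorem 1 |
| $C^3$ model, at least two outputs, second-order data | Three explicit cases | Theorem 2 |
| Cubic model | $\forall\exists\mathbb R$-complete | Theorem 3 |
| Cubic model, $\dim\ker K=1$ | $\Pi_2^p$-hard | Theorem 3 |
| Injective quadratic ODE model, $\dim\ker F=1$ | $\Pi_2^p$-hard | Theorem 4 |

The models behind the lower bounds are described in Section 3. All proofs are in the Appendices.

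### 2.2. Identifiability of the full parameter vector

#### 2.2.1. Definitions

Let $h(\eta)\in\mathbb R^m$ be the stacked output, $\eta^*\in\mathbb R^k$ the fitted parameter and $\hat h$ the data. Put
$$\Phi(d)=h(\eta^*+d)-h(\eta^*),\qquad r=h(\eta^*)-\hat h .$$
We call $\Phi$ the model. All norms are Euclidean. Up to a constant, the loss for the data $\hat h-\delta$ is
$$L_\delta(d)=\tfrac12|\Phi(d)+\delta|^2+\langle r,\Phi(d)\rangle,\qquad g:=L_0. \tag{1}$$
Comparison with $d=0$ shows that every minimizer over a ball centered at $0$ satisfies
$$g(d)\le|\delta|\,|\Phi(d)|. \tag{2}$$

**Definition 1 (Stability).** The fit is *strict* if $g>0$ on $U\setminus\{0\}$ for some closed ball $U$ centered at $0$. It is *stable with exponent $\alpha>0$* if, for such a ball and some constant $C$, every minimizer of $L_\delta$ over $U$ satisfies $|d|\le C|\delta|^\alpha$ for all small $\delta$. *Stable*, or Lipschitz identifiable, means $\alpha=1$. The coordinate $d_p$ is stable if these minimizers satisfy $|d_p|\le C|\delta|$.

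These are the notions of [1, Assumption 1 and Definitions 3–4]. For a strict fit, the minimizers tend to $0$ with $\delta$ [1, Lemma 1]. Stability is therefore unchanged by shrinking $U$ or by a smooth change of local coordinates. In particular, either positive parameters $\theta$ or their logarithms may be used.

#### 2.2.2. Second-order data

Let $J=D\Phi(0)$ and $H=D^2\Phi(0)$. Define
$$F=J^\top J,\qquad x^\top Ay=\langle r,H[x,y]\rangle,\qquad K=F+A .$$
We call $(J,H,r)$ the *second-order data*. They are *admissible* if $J^\top r=0$ and $K\succeq0$, as holds at every local minimum. Let $\Pi$ be the orthogonal projector onto $\operatorname{range}J$, let $\Pi^\perp=I-\Pi$, and put
$$T=\{x:\ Kx\in\operatorname{range}J^\top\}.$$
The space $T$ contains $\ker K$ and all first-order responses of the estimate.

#### 2.2.3. What second-order information decides

**Theorem 1 (Exactness for quadratic models).** *Let $\Phi$ be $C^2$ with admissible data. Suppose that $\langle r,\Phi\rangle$ is a polynomial of degree at most two. Then the fit is stable if and only if $K\succ0$.*

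The hypothesis holds at zero residual and for every quadratic model, including the Taylor surrogates used in [1]. The theorem concerns the true loss of such a model, which is a quartic.

**Theorem 2 (The best possible second-order test).** *Let $m\ge2$ and let $(J,H,r)$ be admissible. Consider the condition*
$$\ker K\subseteq\ker J,\qquad \Pi^\perp H[\xi,x]=0\quad\text{for all }\xi\in\ker K,\ x\in T. \tag{3}$$

1. *If $K\succ0$, every $C^3$ model with these data is stable.*
2. *If $K$ is singular, $r\ne0$ and (3) holds, then some polynomial model with these data is stable, and another is strict but not stable.*
3. *In all other cases, no $C^3$ model with these data is stable.*

For rational data, linear algebra identifies the case in polynomial time. Recall from [1] the coercivity constant
$$c_2=\min\{|\Pi^\perp H[\xi,\xi]|:\ \xi\in\ker J,\ |\xi|=1\}.$$
Case 2 forces $c_2=0$, which gives the following consequence.

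**Corollary 1 (Exactness under coercivity).** *A $C^3$ model with $m\ge2$, admissible data and $c_2>0$ is stable if and only if $K\succ0$.*

#### 2.2.4. Complexity of the remaining case

The class $\forall\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding sentences $\forall x\,\exists y\,\psi(x,y)$ over $\mathbb R$. Here $\psi$ is a Boolean combination of integer polynomial inequalities. This class contains the level $\Pi_2^p$ of the polynomial hierarchy. Fix any rational $\nu\in(0,1]$.

**Theorem 3 (Cubic models).** *Let the input be a polynomial model and a residual, both rational.*

1. *For every fixed degree bound of at least three, deciding stability is $\forall\exists\mathbb R$-complete.*
2. *For cubic models with $\dim\ker K=1$, deciding stability is $\Pi_2^p$-hard.*

*Both lower bounds hold under all of the following promises:*

- *$|r|=\nu$, and the fit is the unique global minimizer;*
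- *the data belong to case 2 of Theorem 2;*
- *the fit is either stable, or not stable with any exponent above $2^{-k/3}$.*

The next result shows that structural identifiability does not remove the difficulty. By a *quadratic ODE model* we mean a triangular system
$$\dot\varphi=\mathsf f(\varphi)+B\theta,\qquad\varphi(0)=0,$$
in which $B$ is an integer matrix and $\mathsf f$ is an integer polynomial map of degree at most two. The outputs are some of the states at $t=1$.

**Theorem 4 (Structurally identifiable ODE models).** *Deciding stability of a quadratic ODE model at $\theta^*=(1,\dots,1)$ is $\forall\exists\mathbb R$-hard, even if $|r|=\nu$, the parameter-to-output map is injective, and the fit is the unique global minimizer. Under the further restriction $F=K=\operatorname{diag}(1,\dots,1,0)$, it is $\Pi_2^p$-hard.*

### 2.3. Identifiability of individual coordinates

Suppose that $\ker K\subseteq\ker J$. In the quadratic approximation of the loss, $d_p$ is stable exactly when its profiled curvature $\kappa_p^K$ is positive. Equivalently, $d_p$ vanishes on $\ker K$ [1, Theorem 4]. For the true loss, neither implication survives.

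**Corollary 2 (Coordinate criterion).** *Consider cubic models with $\ker K\subseteq\ker J$ whose fit is the unique global minimizer. Deciding stability of a given coordinate with $\kappa_p^K>0$ is $\forall\exists\mathbb R$-hard, and it is $\Pi_2^p$-hard when $\dim\ker K=1$. There are also stable coordinates with $\kappa_p^K=0$.*

## 3. Results

### 3.1. A residual can stabilize a flat direction

In the following examples, $r$ is the last coordinate vector.

The model $(x,y^4)$ has $K=\operatorname{diag}(1,0)$. It is stable, because every minimizer has $y=0$ for small $\delta$. The model $(x,xy,y^4)$ has the same $K$ and passes the necessary test of [1]. Its mixed derivative violates (3), so it is not stable.

Stability with singular $K$ first occurs in degree three. For
$$\Phi(x,y)=\bigl(x-y^2,\ \tfrac14(2xy^2-x^2)\bigr),$$
the coordinate $e=x-y^2$ gives $\Phi=(e,\tfrac14(y^4-e^2))$. At fixed $e$ the perturbed loss increases with $y^4$ near the origin, so again $y=0$. A cubic model can therefore carry a sum of squares of quadratics in its residual-weighted output.

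### 3.2. Homogeneous systems select between two rates

A *circuit* is a sequence of nodes. Each node is a product, or an integer linear combination, of two inputs or earlier nodes. Constant inputs are not allowed.

**Definition 2 (Solvable system).** A *system* is a tuple $G(u,v)$ of forms of a common degree $D\ge2$, given by a circuit, such that $G(0,v)\ne0$ for $v\ne0$. It is *solvable* if for every real $u$ there is a real $v$ with $G(u,v)=0$.

Deciding solvability is $\forall\exists\mathbb R$-hard, and it is $\Pi_2^p$-hard when $v$ is a scalar (Lemma 2). For an integer $M\ge2$, put
$$f=wG,\qquad w(u,v)=\bigl(|v|^{2M}-|u|^2\bigr)^2+|u|^{4D}. \tag{4}$$
The data perturbation will choose $u$, and the fit will make $|f(u,v)|$ small. A solvable system offers an exact zero with $|v|=O(|u|)$. Otherwise, for some directions of $u$, the fit moves to the near-zero of $w$ at $|v|\approx|u|^{1/M}$ (Lemma 3).

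### 3.3. A cubic model for an arbitrary system

Take a circuit for $f$ with nodes $x_i=\gamma_i(u,v,x_1,\dots,x_{i-1})$, $i\le\ell$, and let $O$ index its output nodes. Treat the $x_i$ as free parameters and form the quadratic map
$$\rho(u,v,x)=\bigl((x_i-\gamma_i)_{i\le\ell},\ (x_i)_{i\in O}\bigr).$$
Add one parameter $y_i$ for each component of $\rho$. With $d=(u,v,x,y)$, define
$$\Phi(d)=\Bigl(u,\ y-\rho,\ \tfrac14\bigl(2\langle y,\rho\rangle-|y|^2\bigr)\Bigr),\qquad r=(0,0,\nu). \tag{5}$$
This model is cubic. We show that it is stable exactly when $G$ is solvable, and that $\dim\ker K=\dim v$.

### 3.4. An injective model for an arbitrary system

Take $M=2$ and $\Lambda=2D+8DM$. With coordinatewise powers, define
$$\Phi(u,v)=\bigl(u,\ v^{\Lambda+1},\ |f(u,v)|^2\bigr),\qquad r=(0,0,\nu). \tag{6}$$
The exponent $\Lambda+1$ is odd, so the model is injective. It too is stable exactly when $G$ is solvable, and it is the output of a quadratic ODE model of polynomial size.

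## 4. Discussion

Theorem 2 is the strongest form of [1, Theorem 2] that uses only second-order data. The sufficient condition $K\succ0$ cannot be weakened. The necessary condition can be strengthened to (3), together with $r\ne0$ when $K$ is singular, and no further.

Higher derivatives do not give an efficient general remedy. A cubic model is fully specified by three derivatives, yet its stability is $\Pi_2^p$-hard even with one flat direction. Polynomial-size, efficiently checkable certificates for either stability or instability would imply $\mathrm{NP}=\mathrm{coNP}$. The residual is responsible. At zero residual, a rank test decides stability. At nonzero residual, a small perturbation rescales the residual-weighted output but cannot tilt it, so that output can impose an inner minimization.

These are worst-case results about exactly singular Hessians. The hard instances are constructed, and we claim no hardness for the biological models studied in [1]. The cubic instances need not be injective. The ODE instances have signed coefficients, which may be exponentially large but have polynomial bit length. We do not prove a matching upper bound when $\dim\ker K=1$.

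## References

1. S. Wang and W. Hao, Parameter identifiability beyond the Fisher information approximation in data-driven modeling, arXiv:2602.20495.
2. S. Wang and W. Hao, A systematic computational framework for practical identifiability analysis in mathematical models arising from biology, *Adv. Sci.* (2025).
3. A. Raue et al., Structural and practical identifiability analysis of partially observed dynamical models by exploiting the profile likelihood, *Bioinformatics* 25 (2009).
4. J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.
5. H. Gfrerer and D. Klatte, Lipschitz and Hölder stability of optimization problems and generalized equations, arXiv:1611.08227.
6. D. Drusvyatskiy and A. D. Ioffe, Quadratic growth and critical point stability of semi-algebraic functions, arXiv:1309.1446.
7. P. Breiding and N. Vannieuwenhoven, The condition number of Riemannian approximation problems, arXiv:1909.12186.
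8. K. G. Murty and S. N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, *Math. Program.* 39 (1987).
9. J. Dörfler, B. van der Zander, M. Bläser and M. Liśkiewicz, On the complexity of identification in linear structural causal models, arXiv:2407.12528.
10. M. Zubia and N. Jansen, On the computational complexity of hidden Markov model identification, arXiv:2610.09104.
11. J. Bolte, Q.-T. Le, E. Pauwels and S. Vaiter, Geometric and computational hardness of bilevel programming, arXiv:2407.12372.
12. M. Schaefer and D. Štefankovič, Beyond the existential theory of the reals, *Theory Comput. Syst.* 68 (2024), arXiv:2210.00571.
13. P. Bürgisser and F. Cucker, Exotic quantifiers, complexity classes, and complete problems, *Found. Comput. Math.* 9 (2009).
14. S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
15. C. Wrathall, Complete sets and the polynomial-time hierarchy, *Theoret. Comput. Sci.* 3 (1976).
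16. D. A. Plaisted, New NP-hard and NP-complete polynomial and integer divisibility problems, *Theoret. Comput. Sci.* 31 (1984).
17. D. Perrucci and J. Sabia, Real roots of univariate polynomials and straight line programs, *J. Discrete Algorithms* 5 (2007).
18. J. Kollár, An effective Łojasiewicz inequality for real polynomials, *Period. Math. Hungar.* 38 (1999).

## 5. Appendices

Throughout, $c$ and $C$ denote positive constants that may depend on the model but not on the perturbation. When a perturbation $\delta$ is under discussion, $\varepsilon=|\delta|$ unless stated otherwise.

### Supplementary Proofs

#### Theorem 1

**Proof.** If $K\succ0$, the fit is strict, and it is stable by [1, Theorem 2].

Suppose that the fit is stable and $K$ is singular. We use $q_\zeta$ and $S$ from Lemma 1. By hypothesis, $\langle r,\Phi(d)\rangle=\frac12d^\top Ad$. Put $W=\ker A$. Since $\ker K\subseteq\ker J$, we have $\ker K\subseteq W\cap\ker J$.

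Consider the map $W\to JW$ that sends $w$ to the orthogonal projection of $\Phi(w)$ onto $JW$. Its derivative at $0$ is surjective and has nonzero kernel. The implicit function theorem gives nonzero $w_j\in W$ with $w_j\to0$ and $\Phi(w_j)\perp JW$.

Put $\varepsilon_j=|\Phi(w_j)|$. Then $g(w_j)=\frac12\varepsilon_j^2$, so strictness gives $\varepsilon_j>0$. Along a subsequence, $\Phi(w_j)/\varepsilon_j$ converges to a unit vector $\phi\perp JW$.

Fix $\zeta\in\mathbb R^m$ and $x\in\mathbb R^k$. We have $Aw_j=0$ and $\Phi(w_j+\varepsilon_jx)=\varepsilon_j(\phi+Jx)+o(\varepsilon_j)$. Hence
$$L_{\varepsilon_j\zeta}(w_j+\varepsilon_jx)=\varepsilon_j^2\,q_{\zeta+\phi}(x)+o(\varepsilon_j^2).$$
Compare this with the minimum value in Lemma 1, and then minimize over $x$. This gives
$$\zeta^\top S\zeta\le(\zeta+\phi)^\top S(\zeta+\phi)\qquad\text{for all }\zeta,$$
so $S\phi=0$. Thus $x=K^\dagger J^\top\phi$ satisfies $Jx=\phi$ and $Kx=J^\top\phi=Fx$. It follows that $Ax=0$ and $\phi\in JW$, a contradiction. ∎

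#### Theorem 2

**Proof.** Case 1 is [1, Theorem 2]. Theorem 1 excludes stability when $r=0$ and $K$ is singular. For case 3, it remains to show that stability implies (3).

*Necessity of (3).* Lemma 1 gives $\ker K\subseteq\ker J$. Let $\Gamma=D^3g(0)$. Since $g\ge0$ near $0$, we have $\Gamma[\xi,\xi,\xi]=0$ on $\ker K$. By polarization, $\Gamma$ vanishes on $(\ker K)^3$.

Fix $\zeta$ and put $x=-K^\dagger J^\top\zeta$. By Lemma 1, there are $\varepsilon_j\downarrow0$ and minimizers of $L_{\varepsilon_j\zeta}$ of the form
$$d_j=\varepsilon_j(x+\xi_0)+o(\varepsilon_j),\qquad \xi_0\in\ker K.$$
Let $\xi\in\ker K$. The second derivative of the loss at $d_j$ along $\xi$ is nonnegative. Dividing it by $\varepsilon_j$ and passing to the limit gives
$$\Gamma[x,\xi,\xi]+\langle\zeta,H[\xi,\xi]\rangle\ge0 .$$
The left side is linear in $\zeta$, so it vanishes. Polarization yields
$$\Gamma[x,\xi,\xi']+\langle\zeta,H[\xi,\xi']\rangle=0\qquad(\xi,\xi'\in\ker K). \tag{7}$$
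The first derivative at $d_j$ along $\xi$ is zero. Since $K\xi=0$ and $J\xi=0$, division by $\varepsilon_j^2$ gives in the limit
$$\tfrac12\Gamma[x+\xi_0,x+\xi_0,\xi]+\langle\zeta,H[x+\xi_0,\xi]\rangle=0.$$
By (7), this reduces to
$$\tfrac12\Gamma[x,x,\xi]+\langle\zeta,H[x,\xi]\rangle=0. \tag{8}$$
Adding a vector of $\ker J^\top$ to $\zeta$ does not change $x$. Hence (7) and (8) give $\Pi^\perp H[\xi,\xi']=0$ and $\Pi^\perp H[x,\xi]=0$. Every element of $T$ is the sum of such an $x$ and an element of $\ker K$. This proves (3).

*Coordinates for case 2.* The space $T$ is the $K$-orthogonal complement of $\ker J$. Since $K\succeq0$ and $\ker K\subseteq\ker J$, we have
$$T\cap\ker J=\ker K,\qquad \dim T=\dim\ker K+\operatorname{rank}J.$$
Choose complements $T_1$ and $\mathcal N_1$ of $\ker K$ in $T$ and in $\ker J$. Each $z\in\mathbb R^k$ is uniquely $a+b+\xi$ with $a\in T_1$, $b\in\mathcal N_1$ and $\xi\in\ker K$. Then $Jz=Ja$ and
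$$z^\top Kz=a^\top Ka+b^\top Kb\ge c(|a|^2+|b|^2).$$
By (3),
$$Q(z):=\tfrac12\Pi^\perp H[z,z]=Q(a+b)+\Pi^\perp H[b,\xi].$$

It suffices to construct polynomial models $\Psi(z)=Jz+Q(z)+O(|z|^4)$. Indeed, $\Phi(d)=\Psi(d+\frac12J^\dagger H[d,d])$ then has the prescribed data and differs from $\Psi$ by a change of local coordinates. If $\Psi=Jz+Z$ with $Z=Q+\psi r$ for a scalar polynomial $\psi$, then
$$L_\delta(z)=\tfrac12z^\top Kz+|r|^2\psi(z)+\langle\delta,Ja\rangle+\tfrac12|Z(z)+\Pi^\perp\delta|^2+\tfrac12|\Pi\delta|^2. \tag{9}$$

*A stable model.* Take $\psi=|\xi|^4$. Near $0$,
$$g\ge c(|a|^2+|b|^2+|\xi|^4),\qquad |\Psi|\le C(|a|+|b|+|\xi|^4)\le C\sqrt g .$$
The fit is strict, and (2) gives $|a|+|b|\le C\varepsilon$ at every minimizer. Comparing a minimizer $z$ with the point $a$ in (9), we obtain
$$c(|b|^2+|\xi|^4)\le|Z(a)+\Pi^\perp\delta|\,|Z(z)-Z(a)|\le C\varepsilon\bigl(|b|(|a|+|b|+|\xi|)+|\xi|^4\bigr).$$
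For small $\varepsilon$, this gives $|b|^2+|\xi|^4\le C\varepsilon|b|(\varepsilon+|\xi|)$. Young's inequality yields $|\xi|^4\le C\varepsilon^2(\varepsilon+|\xi|)^2$. Hence $|\xi|\le C\varepsilon$.

*An unstable model when $J\ne0$.* Take $\psi=(|\xi|^4-|a|^2)^2$. The fit is strict by (9). Suppose that it is stable, and take $\delta=\varepsilon\zeta$ with a unit vector $\zeta\in\operatorname{range}J$.

By Lemma 1, along a sequence the minimizers satisfy $|z|\le C\varepsilon$ and $|a|\ge c\varepsilon$. Thus $c\varepsilon^4\le\psi(z)\le C\varepsilon^4$. Choose $\xi'\in\ker K$ with $|\xi'|^4=|a|^2$. Then $Z(a+\xi')=Q(a)=O(\varepsilon^2)$ and $Z(z)-Q(a)=O(\varepsilon|b|+\varepsilon^4)$. By (9),
$$L_\delta(z)-L_\delta(a+\xi')\ge c|b|^2+c\varepsilon^4-C\varepsilon^3|b|-C\varepsilon^6>0$$
for small $\varepsilon$. This contradicts minimality.

*An unstable model when $J=0$.* Choose a unit vector $\zeta\perp r$, which is possible because $m\ge2$. Put $\Psi=Q+|\xi|^8r+|\xi|^4\zeta$. The fit is strict, since
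$$g=\tfrac12z^\top Kz+|r|^2|\xi|^8+\tfrac12|\Psi|^2.$$
For $\delta=-\varepsilon\zeta$ and $z=\xi$ with $|\xi|^4=t\varepsilon$,
$$L_\delta(z)=\bigl(\tfrac12(1-t)^2+|r|^2t^2\bigr)\varepsilon^2+O(\varepsilon^4).$$
For small fixed $t>0$, the coefficient of $\varepsilon^2$ is below $\frac12$. Stability would give $\min L_\delta=\frac12\varepsilon^2+o(\varepsilon^2)$ by Lemma 1, since $S=I$. ∎

#### Theorem 3 and Corollary 2

**Proof.** Let $G$ be a system from Lemma 2, and consider the model (5).

*Size.* Take $M=2^j$. The circuit for $f$ computes $|v|^2$ and then squares it $j$ times. This use of repeated squaring to produce extreme exponents is standard; see [18]. The model has $k=k_0+2j$ parameters, where $k_0$ is independent of $j$ and polynomial in the input size. Choose $j=k_0$, so that $M=2^{k/3}\ge4$.

*The unperturbed fit.* Let $X(u,v)$ be the vector of exact node values. Induction over the nodes gives, on bounded sets,
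$$|x-X(u,v)|+|f(u,v)|\le C|\rho|. \tag{10}$$
Also $|\rho|=|f|$ when $x=X(u,v)$.

Put $e=y-\rho$. Then $(u,v,x,e)$ are global polynomial coordinates, and
$$\Phi=(u,e,\chi),\qquad \chi=\tfrac14(|\rho|^2-|e|^2),$$
$$g=\tfrac12|u|^2+\bigl(\tfrac12-\tfrac\nu4\bigr)|e|^2+\tfrac\nu4|\rho|^2+\tfrac12\chi^2. \tag{11}$$
If $g=0$, then $u$, $e$ and $\rho$ vanish. Hence $f(0,v)=0$, so $v=0$ and $d=0$. The fit is therefore the unique global minimizer.

Let primes denote linear parts. Since $f'=0$, equation (11) gives
$$\ker K=\{(0,v,X'(0,v),0)\},\qquad\dim\ker K=\dim v. \tag{12}$$
Both $e'$ and $\rho'$ vanish on $\ker K$. The range of $J$ consists of the first two output blocks. Hence $\ker K\subseteq\ker J$, and $\Pi^\perp H[\xi,\cdot]=0$ for $\xi\in\ker K$. The data belong to case 2 of Theorem 2.

*Solvable systems.* By (11), $g\ge\frac14|\Phi|^2$. Thus (2) gives $|u|,|e|\le4\varepsilon$ at every minimizer.

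At fixed $(u,e)$, the loss depends only on $\chi$. Its derivative in $\chi$ is $\chi+\delta_3+\nu$, where $\delta_3$ is the last entry of $\delta$. This is positive near the origin for small $\varepsilon$, so there the loss increases strictly with $|\rho|$.

Choose $v^0$ with $G(u,v^0)=0$. By Lemma 3, $|v^0|\le C_0|u|$. The point $(u,v^0,X(u,v^0),e)$ is near the origin and has $\rho=0$. Hence the minimizer also has $\rho=0$. It follows that $G(u,v)=0$, $|v|\le C_0|u|$, $x=X(u,v)=O(\varepsilon)$ and $y=e$. The fit is stable.

*Unsolvable systems.* Take $u_0$ from Lemma 3 and $\delta=(-\varepsilon u_0,0,0)$. Then
$$L_\delta\ge\tfrac12|u-\varepsilon u_0|^2+\tfrac\nu4|\rho|^2 .$$
At a point with $u=\varepsilon u_0$, $|v|=\varepsilon^{1/M}$, $x=X(u,v)$ and $e=0$, the loss is $O(\varepsilon^{8D})$. Hence every minimizer has $|u-\varepsilon u_0|+|\rho|=O(\varepsilon^{4D})$. By (10) and Lemma 3,
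$$|v|=(1+o(1))\,\varepsilon^{1/M}. \tag{13}$$
No exponent above $2^{-k/3}$ is possible. Lemma 2 and (12) now give both lower bounds.

*Coordinates.* Let $x_p$ be the node that computes $|v|^2$. Its linear part is zero, so $\kappa_p^K>0$ by (12). This coordinate is stable when $G$ is solvable. Otherwise, (10) and (13) give $x_p=(1+o(1))\varepsilon^{2/M}$, so it is not stable. When $G$ is solvable, each entry of $v$ is stable although its profiled curvature is zero. This proves Corollary 2.

*Membership in $\forall\exists\mathbb R$.* We remove the phrase "sufficiently small" by the method of [12]. For $\sigma>0$, let $\Theta(\sigma)$ be the formula
$$\forall\delta,d\ \exists d':\quad\bigl(|\delta|\le\sigma^2,\ |d|\le\sigma,\ \sigma|d|>|\delta|\bigr)\Rightarrow\bigl(|d'|\le\sigma,\ L_\delta(d')<L_\delta(d)\bigr).$$
If $\Theta(\sigma)$ holds for one $\sigma>0$, the fit is stable; the instance $\delta=0$ gives strictness. Conversely, suppose the fit is stable with ball $U$ and constant $C$. For small $\sigma\le1/C$ and $|\delta|\le\sigma^2$, all minimizers over $U$ lie in the ball of radius $\sigma$. They are then exactly the minimizers over that ball. So $\Theta(\sigma)$ holds for all small $\sigma$.

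After squaring norms, $\Theta$ is a formula of polynomial size with two quantifier blocks and one free variable. Quantifier elimination [14, Theorem 14.16] expresses it by sign conditions on univariate integer polynomials whose coefficients have at most exponential bit length. By Cauchy's root bound, its truth value is constant on $(0,\sigma_0]$, where $\sigma_0=2^{-2^P}$ and $P$ is a fixed polynomial in the input size.

The fit is therefore stable exactly when $\Theta(\sigma_0)$ holds. The number $\sigma_0$ is defined by $P$ squarings, which can be placed in the universal block. ∎

#### Theorem 4

**Proof.** Consider the model (6). It has $F=K=\operatorname{diag}(I,0)$, where the zero block has size $\dim v$. Also $g=\frac12|\Phi|^2+\nu|f|^2$. Thus the fit is the unique global minimizer, and (2) gives $|u|\le2\varepsilon$ at every minimizer.

*Solvable systems.* Let $(u,v)$ be a minimizer. Choose $v^0$ with $f(u,v^0)=0$, so that $|v^0|\le2C_0\varepsilon$. For $\varepsilon\le\nu/2$, comparison with $(u,v^0)$ gives
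$$\tfrac\nu2|f(u,v)|^2\le\varepsilon|v|^{\Lambda+1}+C\varepsilon^{\Lambda+2}.$$
If $2C_0\varepsilon<|v|\le1$, Lemma 3 yields $c|v|^\Lambda\le C\varepsilon|v|^{\Lambda+1}$. This is impossible for small $\varepsilon$. Since minimizers tend to $0$, we conclude that $|v|\le2C_0\varepsilon$, and the fit is stable.

*Unsolvable systems.* For $\delta=(-\varepsilon u_0,0,0)$,
$$L_\delta\ge\tfrac12|u-\varepsilon u_0|^2+\nu|f|^2.$$
At $u=\varepsilon u_0$ and $|v|=\varepsilon^{1/M}$, the loss is $O(\varepsilon^{8D})$, because $2(\Lambda+1)/M\ge8D$. Lemma 3 gives (13) for every minimizer, so the fit is not stable.

*Realization.* The model has a circuit of polynomial size. By inserting copies, arrange it in layers so that each node uses only the preceding layer and all outputs lie in the last layer. Put $\alpha_j=2^{j+1}-1$, so that $\alpha_{j+1}=2\alpha_j+1$.

Introduce one state for each input and node, and a clock state $c_j$ for each layer. In layer $0$, set $\dot c_0=1$ and $\dot\varphi_i=\theta_i-1$. In layer $j+1$, set $\dot c_{j+1}=\alpha_{j+1}c_j^2$. For a product node and a linear node with coefficients $\beta,\beta'$, respectively, set
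$$\dot\varphi=\alpha_{j+1}\varphi_a\varphi_b,\qquad\dot\varphi=\alpha_{j+1}c_j(\beta\varphi_a+\beta'\varphi_b).$$
By induction, $c_j=t^{\alpha_j}$, and each state in layer $j$ is $t^{\alpha_j}$ times its node value at $d=\theta-\theta^*$. The output at $t=1$ is $\Phi(d)$. Lemma 2 completes the proof. ∎

### Supplementary Lemmas

**Lemma 1 (First-order response of a stable fit).** *Let $\Phi$ be $C^2$ and let the fit be stable. Then $\ker K\subseteq\ker J$. For $\zeta\in\mathbb R^m$, put*
$$q_\zeta(x)=\tfrac12|Jx+\zeta|^2+\tfrac12x^\top Ax,\qquad S=I-JK^\dagger J^\top .$$
*If $\varepsilon_j\downarrow0$ and $d_j$ minimizes $L_{\varepsilon_j\zeta}$, a subsequence of $d_j/\varepsilon_j$ converges to a solution of $Kx=-J^\top\zeta$. Moreover,*
$$\min q_\zeta=\tfrac12\zeta^\top S\zeta,\qquad \min_UL_{\varepsilon\zeta}=\tfrac12\varepsilon^2\zeta^\top S\zeta+o(\varepsilon^2).$$

**Proof.** The first step is the argument of [1, Theorem 2]. Stability makes $d_j/\varepsilon_j$ bounded. Stationarity gives $Kd_j+\varepsilon_jJ^\top\zeta=o(\varepsilon_j)$, so every limit point solves $Kx=-J^\top\zeta$. Since $\zeta$ is arbitrary, $\operatorname{range}J^\top\subseteq\operatorname{range}K$, which is the kernel inclusion.

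The function $q_\zeta$ has Hessian $K\succeq0$. Its minimizers are the solutions of $Kx=-J^\top\zeta$, and its minimum is $\frac12\zeta^\top S\zeta$. Finally, $L_{\varepsilon\zeta}(\varepsilon x)=\varepsilon^2q_\zeta(x)+o(\varepsilon^2)$ uniformly for bounded $x$. ∎

**Lemma 2 (Hard homogeneous systems).** *Deciding solvability of a system is $\forall\exists\mathbb R$-hard. It is $\Pi_2^p$-hard for a single form with scalar $v$.*

**Proof.** We begin with two tools.

Let $\lambda_j$ be the $j$-fold iterate of $p\mapsto4p(1-p)$. It maps $[0,1]$ to itself and satisfies $\lambda_j(\sin^2\vartheta)=\sin^2(2^j\vartheta)$. Let $u\in\mathbb R^{n+1}\setminus\{0\}$, $\tau=|u|^2$ and $2^\mu\ge2n$. Then
$$a_i=\lambda_\mu(u_i^2/\tau),\qquad 1\le i\le n, \tag{14}$$
ranges over all of $[0,1]^n$. To obtain $a_i=\sin^2\vartheta_i$ with $0\le\vartheta_i\le\pi/2$, take $u_i=\sin(2^{-\mu}\vartheta_i)$. These satisfy $\sum_{i\le n}u_i^2<1$, so the last entry can be chosen to make $\tau=1$.

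Next, suppose $Y$ is computed from the ratios $u_i^2/\tau$ and $v_j^2/\tau$ by a circuit with integer constants and formal degree at most $E$. Constants count as degree one, being multiples of $\tau/\tau$. Then $\tau^EY$ is a form of degree $2E$. A circuit for it is obtained by homogenizing node by node, with powers of $\tau$ computed by repeated squaring. Its size is polynomial in the original size and $\log E$.

*Real sentences.* By [12, Corollary 1.3], it is $\forall\exists\mathbb R$-hard to decide sentences
$$\forall a\in[-1,1]^n\ \exists b\in[-1,1]^{n'}\ \psi(a,b),$$
where $\psi$ is built by conjunction and disjunction from non-strict integer polynomial inequalities.

Replace each atom $p\ge0$ by $p-B_0z^2=0$. Here $z\in[-1,1]$ is a new existential variable, and $B_0$ is an integer bound for $|p|$ on the box, of polynomial bit length. Replace conjunctions by sums of squares and disjunctions by products. After rescaling and enlarging $n'$, the sentence becomes
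$$\forall a\in[0,1]^n\ \exists b\in[0,1]^{n'}\ Y(a,b)=0,$$
where $Y$ has a circuit of polynomial size.

Substitute (14) and $b_j=v_j^2/\tau$, with $v\in\mathbb R^{2n'}$. Let $E\ge1$ bound the resulting formal degree. Let $G$ consist of $\tau^EY$ and the forms $(v_j^2+v_{n'+j}^2-\tau)^E$ for $j\le n'$. At $u=0$, the latter forms vanish only for $v=0$. For $u\ne0$, their vanishing lets $b$ range over exactly $[0,1]^{n'}$. Thus $G$ is solvable exactly when the sentence is true.

*One existential variable.* Encoding Boolean assignments in one variable through roots of unity or Chebyshev polynomials goes back to [16, 17]. We need a version that also handles non-Boolean values of a universal block.

It is $\Pi_2^p$-hard to decide whether a 3-CNF formula has, for every $a\in\{0,1\}^n$, a satisfying $b\in\{0,1\}^{n'}$ [15]. Assume that $n,n'\ge1$ and that each of the $N$ clauses involves distinct variables. Define the multilinear polynomial
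$$V(a,b)=\sum_{\text{clauses}}\ \prod_{\text{literals }z}(1-z),$$
where a negated variable $a_i$ or $b_j$ has the value $1-a_i$ or $1-b_j$. At Boolean points, $V$ counts violated clauses.

Take the least $\mu$ with $2^\mu\ge100(N+n)$, and put $E=2^{n'\mu+2}$. Use (14), and set $p=v^2/\tau$ and $b_j=\lambda_{j\mu}(p)$. Define
$$Y=2V(a,b)-4N\sum_ia_i(1-a_i)-1+(16p)^E,\qquad G=\tau^EY.$$
All terms of $Y$ except the last have formal degree below $E$. Hence $G(0,v)=(16v^2)^E$, and $G(u,v)\to+\infty$ as $v\to\infty$ for each $u$.

Suppose that the sentence is true, and fix $u\ne0$. Round $a$ to a nearest Boolean vector $\bar a$, and let $\beta$ be a satisfying assignment for $\bar a$. Choose $v$ so that
$$p=\sin^2\vartheta,\qquad\vartheta=\frac\pi2\sum_{j=1}^{n'}\beta_j2^{-j\mu}.$$
Modulo $\pi$, the angle $2^{j\mu}\vartheta$ is within $\pi2^{-\mu}$ of $\pi\beta_j/2$. Therefore $|b_j-\beta_j|\le\pi2^{-\mu}$. Also $|a_i-\bar a_i|\le2a_i(1-a_i)$. Since $V(\bar a,\beta)=0$,
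$$V(a,b)\le N\sum_i|a_i-\bar a_i|+3N\pi2^{-\mu}\le2N\sum_ia_i(1-a_i)+0.1 .$$
Moreover $16p\le16\pi^24^{-\mu}<0.02$. Thus $Y<0$, and $G(u,\cdot)$ has a real root.

Suppose that the sentence is false. Choose $u\ne0$ so that $a$ is Boolean and has no satisfying $b$.

If $p\le1$, then $b\in[0,1]^{n'}$. Multilinearity gives $V\ge1$, so $Y\ge1$.

If $p>1$, induction gives $8\max(1,|\lambda_j(p)|)\le(8p)^{2^j}$. Each factor in $V$ therefore has absolute value at most $(8p)^{E/4}$, and
$$Y\ge(16p)^E-(2N+1)(8p)^E>0 .$$
In both cases $G(u,v)\ne0$, so $G$ is not solvable. ∎

**Lemma 3 (Selection of the rate).** *Let $G$ be a system, define $f$ by (4), and put $\Lambda=2D+8DM$.*

1. *The maps $f$ and $G$ have the same zeros. There is $C_0\ge1$ such that these zeros satisfy $|v|\le C_0|u|$, and $|f|^2\ge c|v|^\Lambda$ whenever $C_0|u|\le|v|\le1$.*
2. *If $G$ is not solvable, there is a unit vector $u_0$ with the following properties as $\varepsilon\downarrow0$. If $|v|=\varepsilon^{1/M}$, then $f(\varepsilon u_0,v)=O(\varepsilon^{4D})$. Conversely, $|u-\varepsilon u_0|+|f(u,v)|=O(\varepsilon^{4D})$ implies $|v|=(1+o(1))\varepsilon^{1/M}$.*

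**Proof.** The factor $w$ vanishes only at the origin, where $G$ also vanishes. Since $G(0,v)\ne0$ for $v\ne0$, homogeneity and compactness give $C_0\ge1$ with $|G|\ge c|v|^D$ whenever $|v|\ge C_0|u|$.

Let $|v|\le1$. If $|u|^2\ge\frac12|v|^{2M}$, the second term of $w$ is at least $c|v|^{4DM}$. Otherwise, its first term is at least $\frac14|v|^{4M}\ge\frac14|v|^{4DM}$. This proves part 1.

For part 2, choose a unit vector $u_0$ for which $G(u_0,\cdot)$ has no zero. Then $G$ has no zero on the compact set
$$\{(u,v):\ |(u,v)|=1,\ u\in\mathbb R_{\ge0}\,u_0\}.$$
By continuity and homogeneity, $|G(u,v)|\ge c|u|^D$ for all $v$ whenever $u/|u|$ is close to $u_0$.

If $|v|=\varepsilon^{1/M}$, then $w(\varepsilon u_0,v)=\varepsilon^{4D}$, which gives the first assertion. Under the hypothesis of the converse, $|G|\ge c\varepsilon^D$, so $w=O(\varepsilon^{3D})$. Since $D\ge2$,
$$|v|^{2M}=|u|^2+O(\varepsilon^{3D/2})=\varepsilon^2(1+O(\varepsilon)).\qquad∎$$
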